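# Minimax rates for robust transfer regression at every corruption level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional transfer regression with clean source data and a target sample of size $n$ in which an adversary overwrites up to $k$ labels. For Gaussian designs whose dimension $p$ is polynomially larger than $n$, we determine the minimax rate, up to constants, for every $0\le k\le n$. If the domain shift has $\ell_1$ norm at most $h$ and the noise level is $\sigma$, the rate is the source estimation error plus
$$h\wedge\Big\{\Big(\sigma h\sqrt{\tfrac{\log p}{n}}\Big)^{1/2}+\frac{\sigma k}{n-2k}+\frac{hn\sqrt{\log p}}{(n-2k)^{3/2}}\Big\},$$
read as $h$ when $k\ge n/2$. The last term is an interaction between shift and corruption. It makes the target sample useless in the worst case once $n-2k\lesssim n^{2/3}(\log p)^{1/3}$. We also construct an estimator that adapts to the informative sources, the shift and $k$. It improves the main theorem of Pan (2025), replacing the corruption term $\sqrt{k\log n/n}$ in the coefficient error by $k/(n-2k)$ and extending the range from $k=o(n/\log p)$ to nearly $n/2$.

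## 1 Introduction

Labels from a study of interest are often few and partly unreliable, while related studies supply cleaner data. The analyst must then use the unreliable labels to learn how the target differs from the sources. This paper asks how accurately that can be done when the locations and values of the corruptions are chosen after inspecting the data.

Without source data, the problem is well studied when the corrupted fraction $\epsilon=k/n$ is small. The extended Lasso of Nguyen and Tran (2013) has a corruption term $\sqrt{\epsilon\log n}$. Dalalyan and Thompson (2019) and Minsker et al. (2024) obtain $\epsilon$ up to logarithmic factors. The term $\epsilon$ is achieved by Gao (2020) in Huber's model, and by Chinot (2020) when the uncorrupted observations remain i.i.d. Diakonikolas et al. (2026) show that $\epsilon$ is necessary for adversarial locations and can be improved for random ones. Li and Neykov (2026) treat general star-shaped classes with sub-Gaussian noise and known $\epsilon$. Their upper bound is the clean rate plus $\epsilon\log(e/\epsilon)$, and their lower bound is the clean rate plus $\epsilon$. Rates that are sharp uniformly over $\epsilon<1/2$ were recently found by Peng and Neykov (2026) for constrained Gaussian *mean* estimation. We know of no such result for regression over an $\ell_1$ ball, with or without sources.

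For clean labels, transfer regression was developed by Bastani (2021), Li et al. (2022) and Tian and Feng (2023), and Chakraborty and Maity (2026) study the cost of adaptation. The closest work is Pan (2025), who introduced the model considered here. Its main theorem bounds the joint error of the coefficients and the corruption vector by
$$C\Big\{\sqrt{\frac{\bar s\log p}{|\hat A|n}}+h\wedge\sqrt{\frac{s_\Delta\log p}{n}}+\sqrt{\frac{k\log n}{n}}\Big\}\tag{1}$$
and gives sign consistency. Here $\hat A$ is a selected set of sources, and $\bar s$ and $s_\Delta$ are the sparsities of their average coefficient and of the shift. The theorem assumes mutual incoherence, a minimum signal strength and $k\log(p\vee n)/n\to0$. It comes with no lower bound.

Our contributions are the following.

- We determine the minimax rate for every $k$, with no logarithmic gap (Theorem 1). It can exceed the clean rate plus the contamination bias by a power of $n$. The result includes regression over an $\ell_1$ ball without sources.
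- We prove an oracle inequality over sets of sources that strengthens (1), without incoherence and without knowledge of $k$, $h$ or any sparsity (Theorem 2). The coefficient bound also holds when predictors are corrupted, an extension that Pan (2025) leaves open.
- We show that this adaptive estimator is minimax for a bounded number of sources, at most half of which are guaranteed to be informative (Theorem 3).

The optimal estimators are not claimed to run in polynomial time. For small $k/n$ and a given set of sources, a linear program loses only a factor $\sqrt{\log(3n/k)}$ in the corruption term (Proposition 1).

Section 2.2 treats known informative sources and Section 2.3 treats unknown ones. Section 3 discusses what remains open, and the Appendix contains the proofs.

## 2 Methodology and main results

### 2.1 Notations

We write $\mathrm S(v)$ for the support of $v$ and $\|v\|_0=|\mathrm S(v)|$. The operator $HT_t$ sets to zero the entries smaller than $t$ in absolute value. Let $\phi(t)=(-1)\vee(t\wedge1)$, and put
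$$m=n-2k,\qquad \lambda=\sqrt{\frac{\log p}{n}},\qquad \Psi(h)=\big(h\wedge\sqrt{\sigma h\lambda}\big)+\frac{hn\sqrt{\log p}}{m^{3/2}} .$$
Both $\Psi(h)$ and $k/m$ are read as $+\infty$ when $m\le0$.

Constants $c,C$, and those hidden in $\asymp$ and $\lesssim$, depend only on $K$ in (C1) below and, in lower bounds, on the exponent $\gamma$. Numbered constants are fixed in this order: first $c_1$ small and $C_1$ large, then $C_2$ large and $c_0$ small.

### 2.2 Oracle robust transfer regression

The target sample has $n$ rows, and each of $L$ sources has an even number $N$ of rows:
$$\mathbb Y=\mathbb X\beta^*+\sqrt n\,e^*+\varepsilon,\qquad \mathbb Y^{(j)}=\mathbb X^{(j)}\beta^{(j)}+\varepsilon^{(j)},\quad j\in[L].$$
The vector $e^*$ satisfies $\|e^*\|_0\le k$. It may be any randomized function of the parameters, the designs and the noises. For $A\subset[L]$ define
$$\bar\beta^A=\frac1{|A|}\sum_{j\in A}\beta^{(j)},\qquad \Delta^A=\beta^*-\bar\beta^A,\qquad r_A=\sigma\sqrt{\frac{\|\bar\beta^A\|_0\log p}{|A|N}},$$
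with $\bar\beta^\emptyset=0$ and $r_\emptyset=0$.

The first step estimates $\bar\beta^A$. The Lasso on $M$ observations means a minimizer of $\|y-X\beta\|_2^2/(2M)+C_1\sigma\sqrt{\log p/M}\,\|\beta\|_1$.

**Algorithm 1 (Source aggregation).**

1. Compute the Lasso $\tilde\beta^{(j)}$ on the first half of each source $j\in A$. Let $\tilde\beta^A$ be their average.
2. In the second half of source $j$, replace each label $Y$ by $Y-X^\top(\tilde\beta^{(j)}-\tilde\beta^A)$.
3. Let $b_A$ be the Lasso on the pooled second halves. Set $b_\emptyset=0$.

The second step compares candidates in pairs on the target sample. Estimation by pairwise tests is due to Le Cam and Birgé; see Birgé (2006), Baraud et al. (2017) and Lugosi and Mendelson (2020). In our version the statistic and the penalty both depend on the distance between the two candidates.

**Algorithm 2 (Penalized tournament).** The inputs are a level $\delta_0$ and a family $\mathcal F$ of subsets of $[L]$, with weights $\kappa_A\ge0$ satisfying $\sum_{A\in\mathcal F}\exp(-\kappa_A)\le2$.

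1. A candidate is a triple $\nu=(A,u,w)\in\mathcal F\times\mathbb Q^p\times\mathbb Q^p$. Set
$$\beta_\nu=b_A+u+w,\qquad D_\nu=\kappa_A+\|u\|_0\log p,\qquad H_\nu=\|w\|_1\sqrt{\log p}.$$
2. For candidates at distance $\delta=\|\beta_\nu-\beta_{\nu'}\|_2>0$, let $\theta=(\beta_\nu-\beta_{\nu'})/\delta$ and $\rho_i=Y_i-X_i^\top(\beta_\nu+\beta_{\nu'})/2$. Define
$$\begin{array}{lll}
T=\sum_i\phi(X_i^\top\theta)\,\phi(\rho_i/\sigma),&\mathrm{pen}(\nu,\delta)=C_1\sqrt n\,\big(\sqrt{D_\nu}+H_\nu/\delta\big)&\text{if }\delta\le\delta_0,\\[3pt]
T=\sum_i\operatorname{sign}(\rho_iX_i^\top\theta),&\mathrm{pen}(\nu,\delta)=C_1\big(D_\nu+(nH_\nu/\delta)^{2/3}\big)&\text{if }\delta>\delta_0.
\end{array}$$
Say that $\nu$ *beats* $\nu'$ if $T>\mathrm{pen}(\nu,\delta)-\mathrm{pen}(\nu',\delta)$.
3. Let $\mathrm{rad}(\nu)$ be the supremum of $\|\beta_\nu-\beta_{\nu'}\|_2$ over the $\nu'$ that $\nu$ does not beat. Choose $\hat\nu$ with $\mathrm{rad}(\hat\nu)\le\inf_\nu\mathrm{rad}(\nu)+\sigma/n$, and return $\hat\beta=\beta_{\hat\nu}$.

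Exchanging $\nu$ and $\nu'$ changes the sign of $T$, so two candidates never beat each other.

In the oracle setting we know a set $A$ and a bound $h\ge\|\Delta^A\|_1$. We run Algorithm 2 with $\mathcal F=\{A\}$ and $\kappa_A=0$. The estimator $\hat\beta^{\rm oracle}$ is the Euclidean projection of its output onto $\{\beta:\|\beta-b_A\|_1\le h\}$.

We use the following conditions.

- **(C1) Covariates.** All rows are independent and centered. The target rows share one law, and the source rows share one law, possibly different. Under both, $\|X^\top v\|_{\psi_2}\le K$ and $E(X^\top v)^2\ge K^{-2}$ for every unit vector $v$.
- **(C2) Noise.** The noises are i.i.d. $N(0,\sigma^2)$ and independent of the covariates, and $\sigma>0$ is known.
- **(C3) Sample size.** $p\ge n\vee L\vee3$, $N\ge n$ and $\log p\le c_0n$.
- **(C4) Corruption.** Either (a) the target rows are Gaussian, $k$ is arbitrary and $\delta_0=C_1\sigma$; or (b) $k\le c_0n$ and $\delta_0=\infty$.

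We call source $j$ *sparse* if $\|\beta^{(j)}\|_0\log p\le c_0N$. If all sources in $A$ are sparse, then $r_A\le\sqrt{c_0}\,\sigma$.

**Lemma 1.** Assume (C1)–(C3), and let $A$ be a set of sparse sources. Then $\|b_A-\bar\beta^A\|_2\le Cr_A$ with probability at least $1-C/p$.

**Lemma 2.** Assume (C1)–(C4) and condition on the source data. Fix a candidate $\nu^\circ$, with vector $\beta^\circ$ and complexities $D^\circ,H^\circ$, and fix $x\ge1$. Suppose that $r:=\|\beta^\circ-\beta^*\|_2\le c_1\sigma$ and $D^\circ+\log p+x\le c_0m$. Put
$$R=C_2\Big\{r+\frac{\sigma k}m+\sigma\sqrt{\frac{D^\circ+x}n}+\Big(\frac{\sigma H^\circ}{\sqrt n}\Big)^{1/2}+\frac{nH^\circ}{m^{3/2}}\Big\}.$$
With probability at least $1-C\exp(-x)$, however $k$ of the pairs $(X_i,Y_i)$ are replaced,
$$\mathrm{rad}(\hat\nu)\le2R\qquad\text{and}\qquad\|\hat\beta-\beta^\circ\|_2\le2R.$$

To state optimality, let $\mathcal P_A(s,d,h)$ be the set of parameters with
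$$\Big|\bigcup_{j\in A}\mathrm S(\beta^{(j)})\Big|\le s,\qquad \max_{j\in A}\|\beta^*-\beta^{(j)}\|_1\le h,\qquad\|\Delta^A\|_0\le d.$$
The minimax error $\mathfrak R(\mathcal P)$ is the infimum of the $t$ for which some estimator satisfies $P(\|\hat\beta-\beta^*\|_2>t)\le0.1$ for every parameter in $\mathcal P$ and every adversary.

**Theorem 1.** Fix $\gamma\in(0,1)$. Let all covariates be standard Gaussian, and assume (C2), (C3) and
$$p\ge C,\qquad n\vee s\le p^{1-\gamma},\qquad s\log p\le c_0N,\qquad h\le p\sigma .$$
Let $|A|=a\ge1$ and $r_0=\sigma\sqrt{s\log p/(aN)}$.

(i) For every $0\le k\le n$,
$$\mathfrak R\big(\mathcal P_A(s,p,h)\big)\asymp r_0+h\wedge\Big\{\sqrt{\sigma h\lambda}+\frac{\sigma k}{n-2k}+\frac{hn\sqrt{\log p}}{(n-2k)^{3/2}}\Big\}.$$

(ii) If $d\ge1$ and $3d\log p\le c_0(n-2k)$, then
$$\mathfrak R\big(\mathcal P_A(s,d,h)\big)\asymp r_0+h\wedge\Big\{\big(\sqrt{\sigma h\lambda}\wedge\sigma\lambda\sqrt d\big)+\frac{\sigma k}{n-2k}\Big\}.$$

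The estimator $\hat\beta^{\rm oracle}$ attains both rates with probability at least $1-C/p$. These upper bounds need only (C1)–(C4) and $s\log p\le c_0N$.

The last term in (i) has the following origin. A shift of $\ell_1$ norm $h$ can imitate Gaussian noise of size $h\sqrt{\log p/m}$ on about $m$ rows. The adversary can arrange that only these rows distinguish two competing parameters, and this magnifies the noise by $n/m$.

When $k\ge n/4$, that term is the largest in the braces, up to a constant, as soon as $h\sqrt{\log p/m}\ge\sigma$. This is the low-noise regime of compressed sensing. The term is $(n/m)^{3/2}$ times its value for clean data.

The expression in braces in (i) is $o(h)$ if and only if
$$h\gg\sigma\Big(\lambda+\frac km\Big)\qquad\text{and}\qquad n-2k\gg n^{2/3}(\log p)^{1/3}.$$
When it is at least of order $h$, the source estimate $b_A$ is already rate optimal. In particular this holds for $k\ge n/2$. The good performance that Pan (2025) reports for randomly drawn corruptions above 50% therefore does not reflect a worst-case gain from the target sample.

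Taking $s=0$ in (i) gives the minimax rate of corrupted regression over an $\ell_1$ ball.

### 2.3 Robust transfer regression with unknown sources

When $A$ and $h$ are unknown, the tournament itself selects the sources. Let $\Lambda(j)=j\log(3n/j)$, with $\Lambda(0)=0$.

**Algorithm 3 (Adaptive robust transfer).**

1. Let $\mathcal F$ contain all subsets of $[L]$, with $\kappa_A=|A|\log(9L/|A|)\le3L$ and $\kappa_\emptyset=0$. Compute $\hat\beta$ by Algorithms 1 and 2.
2. Let $\hat e$ minimize $\|\mathbb Y-\mathbb X\hat\beta-\sqrt n\,e\|_2^2+C_1\sigma^2\Lambda(\|e\|_0)$.

The weights are admissible because $\binom La\le(3L/a)^a$.

**Theorem 2.** Assume (C1)–(C4). Let $A$ be any set of sparse sources, possibly empty. Let $\Delta^A=u+w$ be any decomposition, and let $x\ge1$ satisfy $\kappa_A+(\|u\|_0+1)\log p+x\le c_0(n-2k)$. Put
$$\mathcal E=r_A+\sigma\sqrt{\frac{\|u\|_0\log p+\kappa_A+x}{n}}+\Psi(\|w\|_1)+\frac{\sigma k}{n-2k}.$$
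With probability at least $1-C\exp(-x)-C/p$, the output of Algorithm 3 satisfies:

(a) $\|\hat\beta-\beta^*\|_2\le C\mathcal E$;

(b) $\|\hat e-e^*\|_2\le C\mathcal E+C\sigma\sqrt{\Lambda(k)/n}$;

(c) $\operatorname{sign}(HT_{\gamma_1/2}(\hat\beta))=\operatorname{sign}(\beta^*)$ whenever $\min_{j\in\mathrm S(\beta^*)}|\beta_j^*|\ge\gamma_1>2C\mathcal E$.

Parts (a) and (c) remain true if the adversary also replaces the predictors in the $k$ corrupted rows.

The estimator does not depend on $(A,u,w)$, so $\mathcal E$ may be minimized over them. Nothing is assumed about the coefficients of sources outside $A$. The choice $A=\emptyset$ gives a target-only bound that holds however misleading the sources are.

To compare with (1), take the conditions of Pan (2025) with $p\ge n$, sparse sources, fixed $L$, $k\ge1$ and $\sigma\asymp1$. Choose $x=\log n$ and either $u=0$ or $w=0$. Then (a) and (b) give (1) with the best set of sources in place of $\hat A$. For the coefficients, the corruption term drops from $\sqrt{k\log n/n}$ to $k/n$. Signs are recovered under a constant fraction of corruptions, and for Gaussian designs this fraction may approach $1/2$ when the signal is strong.

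Unlike Theorem 1, Theorem 2 does not cap the error at $h$. The next result shows that this cannot be avoided.

**Theorem 3.** In the setting of Theorem 1, suppose that $s\ge1$, $2a\le L$ and $3L+2\log p\le c_0(n-2k)$. Let $\Phi=r_0+\Psi(h)+\sigma k/(n-2k)$. Then
$$c\Big(\Phi+\frac\sigma{\sqrt n}\Big)\le\mathfrak R\Big(\bigcup_{|A|=a}\mathcal P_A(s,p,h)\Big)\le C\Big(\Phi+\sigma\sqrt{\frac Ln}\Big),$$
and Algorithm 3 attains the upper bound.

Finally we record what a linear program achieves. It is the penalized least absolute deviation estimator (Wang, 2013), centered at $b_A$, and its analysis uses standard arguments.

**Proposition 1.** Assume (C1)–(C3) and $1\le k\le c_0n$. Let $A$ be a set of sparse sources, and let $\Delta^A=u+w$ with $\|u\|_0\log p\le c_0n$. With probability at least $1-C/p$, every minimizer $\check\beta$ of $\|\mathbb Y-\mathbb X\beta\|_1+C_1n\lambda\|\beta-b_A\|_1$ satisfies
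$$\|\check\beta-\beta^*\|_2\le C\Big\{r_A+\sigma\lambda\sqrt{\|u\|_0}+\Psi(\|w\|_1)+\frac{\sigma k}n\sqrt{\log\frac{3n}k}\Big\}.$$

For fixed $L$, a union bound extends this to any data-driven set of sparse sources.

## 3 Discussion

When $k/n$ stays away from $1/2$, the costs of the source data, the shift and the corruption add. Near $1/2$, the shift and the corruption interact, and the exponent $3/2$ describes this interaction exactly.

Several questions remain. We do not know whether the optimal rate is attainable in polynomial time; $\ell_1$ regression already fails above a corrupted fraction of about $0.239$ (Karmalkar and Price, 2019). Our analysis near $1/2$ uses Gaussian target rows. For exactly sparse shifts, Theorem 1(ii) does not cover $d\log p\gg n-2k$. The selection cost in Theorem 3 is shown to be sharp only for bounded $L$. This paper is theoretical and reports no experiments.

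## Appendix: Proof of Main Results

For $z\in\mathbb R^p$, $q\ge1$ and $H\ge0$, define
$$\mathcal V(z,q)=\{tz+u:\ t\in\mathbb R,\ \|u\|_0\log p\le q\},$$
$$\mathcal T(z,q,H)=\{y+w:\ y\in\mathcal V(z,q),\ \|w\|_1\sqrt{\log p}\le H,\ \|y+w\|_2\le1\}.$$
Moving the $\lfloor q/\log p\rfloor$ largest entries of $w$ into $y$ shows that each element of $\mathcal T(z,q,H)$ has the form
$$y+w,\qquad y\in\mathcal V(z,2q),\quad\|w\|_1\sqrt{\log p}\le H,\quad\|w\|_2\le H/\sqrt q.\tag{2}$$

The set $\mathcal V(z,q)$ is a union of at most $\exp(q)$ subspaces of dimension at most $1+q/\log p$. Let $G$ be a centered vector with $\|G^\top v\|_{\psi_2}\le C\|v\|_2$ for all $v$. A $1/2$-net in each subspace, the bound $E\|G\|_\infty\le C\sqrt{\log p}$ and (2) give
$$E\sup_{y\in\mathcal V(z,q),\,\|y\|_2\le1}|G^\top y|\le C\sqrt q,\qquad E\sup_{v\in\mathcal T(z,q,\sqrt q)}|G^\top v|\le C\sqrt q.\tag{3}$$

Besides symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and elementary concentration, we use three published inequalities.

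- *Matrix deviation* (Liaw et al., 2017). Let $X$ have $M$ i.i.d. rows satisfying (C1) with covariance $\Sigma$, let $G\sim N(0,\Sigma)$, and let $U$ be a subset of the unit ball. With probability at least $1-2\exp(-t)$,
$$\sup_{v\in U}\Big|\|Xv\|_2-\sqrt M\|\Sigma^{1/2}v\|_2\Big|\le C\Big(E\sup_{v\in U}|G^\top v|+\sqrt t\Big).\tag{4}$$
- *Chevet's inequality* (Vershynin, 2018, Section 8.7). For a standard Gaussian matrix $\Gamma$ and bounded sets $U,U'$, we have $E\sup_{u\in U,u'\in U'}u^\top\Gamma u'\le\mathsf w(U)\mathsf r(U')+\mathsf r(U)\mathsf w(U')$. Here $\mathsf w$ is the Gaussian width and $\mathsf r$ is the largest Euclidean norm in the set.
- *Marton's inequality* (Marton, 1986; Boucheron et al., 2013, Chapter 8). For laws on $\mathbb R^M$, let $\bar d(P,Q)$ be the least expected Hamming distance over couplings; it is a metric. If $Q$ is a product measure, then $\bar d(P,Q)\le\sqrt{M\,\mathrm{KL}(P\|Q)/2}$.

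**Lemma 3.** Assume (C1) and (C2). Fix $z,g\in\mathbb R^p$, $\tau\in(0,1]$ and $q\ge1$, and let $\xi_i=\varepsilon_i+X_i^\top g$. With probability at least $1-\exp(-q)$, every unit vector $\theta\in\mathcal T(z,q,\sqrt q)$ satisfies
$$\sum_{i=1}^n\phi(X_i^\top\theta)\,\phi\Big(\frac{\xi_i}\sigma+\frac{\tau X_i^\top\theta}2\Big)\ge cn\tau-\frac{Cn\|g\|_2}\sigma-C\sqrt{nq}.$$

*Proof.* Replacing $\xi_i$ by $\varepsilon_i$ changes the mean of a summand by at most $C\|g\|_2/\sigma$. The function $t\mapsto E\phi(\varepsilon_i/\sigma+t)$ is odd, and it is at least $c(t\wedge1)$ for $t\ge0$. After the replacement, the mean is therefore at least $c\tau E[(X_i^\top\theta)^2\wedge1]$. This is at least $c\tau$ by (C1) and the Paley–Zygmund inequality.

Given $\xi_i$, each summand is a $3/2$-Lipschitz function of $X_i^\top\theta$ that vanishes at zero. Apply symmetrization, contraction and (3) with $G=n^{-1/2}\sum_i\pm X_i$, where the signs are independent and uniform. The expected uniform deviation from the mean is then at most $C\sqrt{nq}$. The summands lie in $[-1,1]$, so the bounded differences inequality completes the proof. ∎

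The next proof splits a vector into a net point and a remainder, as in work on hyperplane tessellations (Oymak and Recht, 2015; Dirksen et al., 2022). Weighting the rows avoids a logarithmic loss.

**Lemma 4.** Let $(X_i,\zeta_i)$, $i\le n\le p$, be i.i.d. centered Gaussian vectors, with $X_i$ satisfying (C1). Fix $z$ and $q\ge\log p$, and suppose that $\mathrm{sd}(\zeta_i)\le q/n$. With probability at least $1-3\exp(-q)$, every unit vector $\theta\in\mathcal T(z,q,q^{3/2}/n)$ satisfies
$$\#\{i:|X_i^\top\theta|\le|\zeta_i|\}\le Cq.$$

*Proof.* Let $\eta=q/n$. We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial.

In each subspace forming $\mathcal V(z,2q)$, take an $\eta$-net of $\{1/2\le\|y\|_2\le3/2\}$. The union $\mathcal N$ of these nets satisfies
$$|\mathcal N|\le\exp(2q)(4n)^{3q/\log p}\le\exp(Cq).$$
By (2), each $\theta$ equals $y+v$, with $y\in\mathcal N$ and $v$ in
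$$W=\{y'+w:\ y'\in\mathcal V(z,2q),\ \|y'\|_2\le\eta,\ \|w\|_2\le\eta,\ \|w\|_1\sqrt{\log p}\le\eta\sqrt q\}.$$
We have $\mathsf r(W)\le2\eta$. Also $E\sup_{v\in W}|G^\top v|\le C\eta\sqrt q$ for every $G$ as in (3).

Fix $y\in\mathcal N$ and let $\alpha_i=X_i^\top y$, whose variance is of order one. Gaussian regression on $\alpha_i$ gives
$$X_i=\alpha_i\frac{\Sigma y}{y^\top\Sigma y}+\tilde X_i,\qquad\zeta_i=\mu\alpha_i+\tilde\zeta_i .$$
Here $(\tilde X_i,\tilde\zeta_i)$ is independent of $\alpha_i$, $|\mu|\le C\eta$, $\mathrm{sd}(\tilde\zeta_i)\le\eta$, and $\tilde X_i$ has covariance $\tilde\Sigma\preceq\Sigma$. Since $\eta$ is small, for $v\in W$,
$$|X_i^\top(y+v)|\le|\zeta_i|\quad\Longrightarrow\quad|\alpha_i|/2\le|\tilde X_i^\top v|+|\tilde\zeta_i|.$$
Put $\omega_i=1\wedge(\eta/|\alpha_i|)$ and $\Omega=\mathrm{diag}(\omega)$. Treating the cases $|\alpha_i|\le\eta$ and $|\alpha_i|>\eta$ separately, we get
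$$\#\{i:|X_i^\top(y+v)|\le|\zeta_i|\}\le\|\omega\|_2^2+8\eta^{-2}\big(\|\Omega\tilde{\mathbb X}v\|_2^2+\|\Omega\tilde\zeta\|_2^2\big).\tag{5}$$

The density of $\alpha_i$ is bounded, so $E\omega_i^2\le C\eta$. Chernoff's bound gives $\|\omega\|_2^2\le Cq+t$ with probability at least $1-\exp(-t)$.

Now condition on the $\alpha_i$. Apply Chevet's inequality to $\{\Omega u:\|u\|_2\le1\}$ and $\tilde\Sigma^{1/2}W$, and then use Gaussian concentration. With probability at least $1-2\exp(-t)$,
$$\sup_{v\in W}\|\Omega\tilde{\mathbb X}v\|_2\le C\eta\big(\|\omega\|_2+\sqrt q+\sqrt t\big),\qquad\|\Omega\tilde\zeta\|_2\le\eta\big(\|\omega\|_2+\sqrt{2t}\big).$$
Hence (5) is at most $C(q+t)$ for all $v\in W$. Take $t=q+\log|\mathcal N|$ and a union bound over $\mathcal N$. ∎

The lower bounds need a shift that imitates noise. The next lemma is a soft-covering statement in the sense of Wyner (1975). Its prior resembles a sparse superposition code with decaying powers (Joseph and Barron, 2014). Second-moment calculations of this type appear in Reeves et al. (2019).

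**Lemma 5.** Let $p\ge C$, $1\le M\le p^{1-\gamma}$ and $0<h\le p\sigma$. There is a random vector $w$, supported on the last $\lfloor p/2\rfloor$ coordinates and with $\|w\|_1\le h/2$, and there are numbers
$$\sigma_1\asymp h\big(1\wedge\sqrt{\log p/M}\big),\qquad0<\sigma_2\le\sigma,$$
with the following property. Let $\Gamma\in\mathbb R^{M\times p}$ and $Z\in\mathbb R^M$ be standard Gaussian, with $\Gamma,Z,w$ independent, and let $V=\Gamma w+\sigma_2Z$. Then
$$E\,\mathrm{KL}\big(\mathcal L(V\mid\Gamma)\,\|\,N(0,\sigma_1^2I_M)\big)\le\epsilon_pM,\qquad\epsilon_p=Cp^{-\gamma/4}\log p .$$

*Proof.* Set
$$B=\lceil p^{\gamma/2}\rceil,\quad q=\Big\lceil\frac{2M}{\log_2B}\Big\rceil\le M,\quad J=\lceil2\log_2p\rceil,\quad\sigma_1=\frac h{6\sqrt q},\quad\sigma_2=2^{-J/2}\sigma_1\le\frac hp .$$
For large $p$, the last $\lfloor p/2\rfloor$ coordinates contain $Jq$ disjoint blocks of size $B$. Assign $q$ blocks to each level $l\in[J]$. In each block of level $l$, independently choose one coordinate uniformly and give it the value $\sigma_12^{-l/2}/\sqrt q$. All other entries of $w$ are zero. Then
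$$\|w\|_1\le3\sigma_1\sqrt q=h/2,\qquad\|w\|_2^2+\sigma_2^2=\sigma_1^2.$$

Let $f_\Gamma$ be the conditional density of $V$ and $f_0$ the density of $N(0,\sigma_1^2I_M)$. Let $w'$ be an independent copy of $w$, and put $\chi=w^\top w'/\sigma_1^2$. Write $\varphi$ for the standard normal density and $\varphi_\chi$ for the standard bivariate normal density with correlation $\chi$. Expanding the square and integrating row by row gives
$$E\int\frac{f_\Gamma^2}{f_0}=E\Big(\int\frac{\varphi_\chi(y,y)}{\varphi(y)}\,dy\Big)^M=E(1-\chi)^{-M}.$$

Here $\chi=\sum_l2^{-l}\chi_l$, where the $q\chi_l$ are independent $\mathrm{Bin}(q,1/B)$ variables. Define $t_{J+1}=1$ and $t_l=(1-\chi_l+t_{l+1})/2$, so that $t_1=1-\chi$. Since $0<t_{l+1}\le1$ and $0\le\chi_l\le1$,
$$t_l\ge t_{l+1}(1-\chi_l/2)\ge t_{l+1}2^{-\chi_l}.$$
Using $2^{M/q}\le\sqrt B$, we obtain
$$E(1-\chi)^{-M}\le E\,2^{M\sum_l\chi_l}\le\big(1+2^{M/q}/B\big)^{Jq}\le\exp\big(JM/\sqrt B\big).$$
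By Jensen's inequality, $E\,\mathrm{KL}\le\log E\int f_\Gamma^2/f_0\le JM/\sqrt B$. ∎

**Proof of Lemma 1.** Consider $M\ge N/2$ observations $y_i=X_i^\top\mu_i+\varepsilon_i$. Suppose the fixed vectors $\mu_i$ have average $\mu$, that $\|\mu_i-\mu\|_2\le2\sigma$, and that $s=\|\mu\|_0$ satisfies $s\log p\le2c_0M$.

The vector $M^{-1}\sum_iX_i(y_i-X_i^\top\mu)$ has mean zero, and the coordinates of its summands have $\psi_1$ norm at most $C\sigma$. By Bernstein's inequality, its sup-norm is at most half the Lasso penalty with probability at least $1-Cp^{-2}$. The usual basic inequality then shows that the Lasso error $v$ satisfies
$$\|v\|_1\le4\sqrt s\|v\|_2,\qquad\|Xv\|_2^2/M\le C\sigma\sqrt{s\log p/M}\,\|v\|_2 .$$
By (4), $\|Xv\|_2^2/M\ge c\|v\|_2^2$ throughout this cone, with probability at least $1-Cp^{-2}$. Hence $\|v\|_2\le C\sigma\sqrt{s\log p/M}$.

Applied to the first halves, this gives $\|\tilde\beta^{(j)}-\beta^{(j)}\|_2\le\sigma$ for all $j\in A$ with probability at least $1-C/p$. Condition on these halves. The modified labels of source $j$ have coefficient $\beta^{(j)}-\tilde\beta^{(j)}+\tilde\beta^A$. These coefficients average to $\bar\beta^A$ and lie within $2\sigma$ of it. Apply the bound again with $M=|A|N/2$. ∎

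**Proof of Lemma 2.** In this proof $c$ and $C$ do not depend on the numbered constants. We show that $\nu^\circ$ beats every $\nu'=(A',u',w')$ at distance $\delta\ge R$.

Let $z_{A'}=\beta^\circ-b_{A'}$. From the uncorrupted sample define
$$\xi_i=\varepsilon_i+X_i^\top(\beta^*-\beta^\circ),\qquad\tau=1\wedge\frac R\sigma,\qquad\zeta_i=\frac{2\xi_i}{R\vee C_1\sigma},\qquad q_0=x+\log p+n\,\mathrm{sd}(\zeta_1).$$
For every $A'\in\mathcal F$, apply Lemma 3 with $z=z_{A'}$ and every integer $q\ge x+\kappa_{A'}$. Under (C4a), also apply Lemma 4 with $z=z_{A'}$ and every integer $q\ge q_0+\kappa_{A'}$. The failure probabilities sum to at most $C\exp(-x)$. We work on the event that all these bounds hold.

In the comparison of $\nu^\circ$ with $\nu'$, we have $\theta=(z_{A'}-u'-w')/\delta$. On uncorrupted rows, $\rho_i=\xi_i+\delta X_i^\top\theta/2$.

*Case $\delta\le\delta_0$.* Take $q=\lceil x+D_{\nu'}+H_{\nu'}^2/\delta^2\rceil$, so that $\theta\in\mathcal T(z_{A'},q,\sqrt q)$. For $C_1$ large, $C\sqrt{nq}\le C\sqrt{2nx}+\mathrm{pen}(\nu',\delta)$.

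For fixed $\theta$, each uncorrupted summand of $T$ is nondecreasing in $\delta$, and $\delta/\sigma\ge\tau$. Corruption lowers $T$ by at most $2k$. Lemma 3 therefore gives
$$T+\mathrm{pen}(\nu',\delta)-\mathrm{pen}(\nu^\circ,\delta)\ge cn\tau-\frac{Cnr}\sigma-2k-C\sqrt{nx}-C_1\sqrt{nD^\circ}-\frac{C_1\sqrt nH^\circ}R.\tag{6}$$

If $R\le C_1\sigma$, then $\tau\ge R/(C_1\sigma)$. By the definition of $R$, each subtracted term is at most $CC_1nR/(C_2\sigma)$. So (6) is positive for $C_2$ large.

If $R>C_1\sigma$, this case occurs only under (C4b), and $\tau=1$. Since $R\ge C_2H^\circ/\sqrt n$, the subtracted terms total at most $n(Cc_1+2c_0+CC_1\sqrt{c_0}+C_1/C_2)$. Again (6) is positive.

*Case $\delta>\delta_0$.* Now (C4a) holds and $\delta\ge R\vee C_1\sigma$. An uncorrupted row contributes $+1$ to $T$ unless $|X_i^\top\theta|\le|\zeta_i|$.

Take $q=\lceil q_0+D_{\nu'}+(nH_{\nu'}/\delta)^{2/3}\rceil$, so that $\theta\in\mathcal T(z_{A'},q,q^{3/2}/n)$. Lemma 4 gives $T\ge m-Cq$. For $C_1$ large it follows that
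$$T+\mathrm{pen}(\nu',\delta)-\mathrm{pen}(\nu^\circ,\delta)\ge m-C(x+\log p)-\frac{Cn\sigma}{R\vee C_1\sigma}-C_1D^\circ-C_1\Big(\frac{nH^\circ}R\Big)^{2/3}.$$
If $k\le n/4$, then $n\le2m$. If $k>n/4$, then $R\ge C_2\sigma n/(4m)$. In both cases $n\sigma/(R\vee C_1\sigma)\le4m/C_1$. The right side is thus at least
$$m\big(1-(C+C_1)c_0-4C/C_1-C_1C_2^{-2/3}\big)>0.$$

We have shown that $\mathrm{rad}(\nu^\circ)\le R$. Hence $\mathrm{rad}(\hat\nu)\le R+\sigma/n\le2R$. One of $\hat\nu$ and $\nu^\circ$ fails to beat the other, so their distance is at most $2R$. ∎

When we use real vectors $u,w$ in a candidate below, we round their entries toward zero to rationals, with total error at most $\sigma/n$. This does not increase $D^\circ$ or $H^\circ$, and the error is absorbed in $R$.

**Proof of Theorem 1, upper bounds.** The point $b_A+\Delta^A$ lies in the ball onto which we project. Therefore
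$$\|\hat\beta^{\rm oracle}-\beta^*\|_2\le2\|b_A-\bar\beta^A\|_2+\big(2h\wedge\|\hat\beta-\beta^*\|_2\big).$$
By Lemma 1 the first term is at most $Cr_0$.

If $h\le\sigma\lambda$ or $2\log p>c_0m$, the claimed rate is of order $r_0+h$, and we are done. Otherwise apply Lemma 2 with $\nu^\circ=(A,0,\Delta^A)$ and $x=\log p$. Since $\sigma\lambda\le\sqrt{\sigma h\lambda}$, this proves (i).

For (ii) with $h\ge\sigma\lambda d$, use $\nu^\circ=(A,\Delta^A,0)$ instead. If $h<\sigma\lambda d$, then $h\lambda\le h\sqrt{\log p/m}\le\sigma$. The last term in (i) is then at most $4\sigma k/m$ when $k\ge n/4$, and at most $3h\lambda\le3\sqrt{\sigma h\lambda}$ when $k<n/4$. So (ii) follows from (i). ∎

**Proof of Theorem 1, lower bounds.** It suffices to prove a lower bound for each term separately. We may assume $h>0$ after Step 1. Source coefficients that are not specified are zero.

For $1\le d'\le p^{1-\gamma}$ and $t>0$, the Gilbert–Varshamov bound gives a set $\mathcal U(d',t)$ of vectors supported on the first $\lfloor p/2\rfloor$ coordinates with these properties. Each has $d'$ nonzero entries, all equal to $t$; pairwise distances are at least $t\sqrt{d'}$; and $\log|\mathcal U|\ge cd'\log p$. Suppose a uniform element of $\mathcal U$ has mutual information at most $\frac14\log|\mathcal U|$ with the data. Fano's inequality then gives $\mathfrak R\ge t\sqrt{d'}/2$. Steps 1 and 2 are the usual applications (Raskutti et al., 2011; Li et al., 2022).

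*Step 1: the source term.* For $s\ge1$, let $\beta^{(j)}=\beta^*\in\mathcal U(s,t)$ for all $j\in A$, with $t=c'\sigma\sqrt{\log p/(aN)}$. The information is at most $(aN+n)st^2/(2\sigma^2)\le c'^2s\log p$. For $c'$ small, $\mathfrak R\gtrsim r_0$.

*Step 2: the shift term.* Let $\beta^*\in\mathcal U(d',t)$, with $d'=d\wedge n\wedge\lceil h/(\sigma\lambda)\rceil$ and $t=c'(h\wedge\sigma\lambda)$. Then $\|\beta^*\|_1\le h$, and the information is at most $c'^2d'\log p$. Hence
$$\mathfrak R\gtrsim h\wedge\sqrt{\sigma h\lambda}\wedge\sigma\lambda\sqrt{d\wedge n}.$$
This suffices for (ii), where $d\le n$. It also suffices for (i) when $h\lambda\le\sigma$, because $\sigma\lambda\sqrt n\ge\sigma$. When $h\lambda>\sigma$, we have $\sqrt{\sigma h\lambda}\le h\lambda$, and Step 3 applies.

*Step 3: the bound $h\lambda$ for $d=p$.* Take $w,\sigma_1,\sigma_2$ from Lemma 5 with $M=n$, so that $\sigma_1\asymp h\lambda$. Let $\beta^*=u+w$, where $u$ is independent of $w$ and uniform on $\mathcal U(\lfloor\lambda^{-2}\rfloor,c'\sigma_1\lambda)$. For $c'$ small, $\|\beta^*\|_1\le h$ and $\|u\|_2\le c'\sigma_1$.

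Without corruption, $\mathbb Y=\mathbb Xu+V+\varepsilon'$. Here $V=\mathbb Xw+\sigma_2Z$, and $\varepsilon'$ is independent noise of variance $\sigma^2-\sigma_2^2$. The vector $\mathbb Xu$ is centered and independent of $V$, since $u$ and $w$ use disjoint columns. So the information about $u$ is at most
$$E\,\mathrm{KL}\big(\mathcal L(\mathbb Xu+V\mid\mathbb X,u)\,\|\,N(0,\sigma_1^2I)\big)\le\epsilon_pn+\frac{n\|u\|_2^2}{2\sigma_1^2}\le(\epsilon_p+c'^2)n.$$
Since $\log|\mathcal U|\ge cn$, Fano's inequality gives $\mathfrak R\gtrsim h\lambda$ for $c'$ small and $p$ large.

*A coupling principle.* Steps 4 and 5 use a version of the two-point argument for contamination (see Chen et al., 2018). Let $\iota$ be the first coordinate vector. Consider two priors $\beta^\pm=\pm\delta\iota+w^\pm$ with $w_1^\pm=0$, each independent of $\mathbb X$, and with the same source parameters. Suppose that their clean label vectors can be coupled, with a common design, to differ in at most $2k$ places with probability at least $1/2$.

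Each adversary draws the other label vector from its conditional law under the coupling. If there are $j\le2k$ disagreements, the first adversary copies the other vector at the first $\lfloor j/2\rfloor$ of them. The second adversary copies it at the remaining ones. The observed data then coincide with probability at least $1/2$. Every estimator therefore has error at least $\delta$ with probability at least $1/4$ at some parameter. Thus $\mathfrak R\ge\delta$ whenever both priors lie in the parameter class.

*Step 4: the corruption term.* Take $w^\pm=0$ and couple each row maximally. The number of disagreements is binomial, with success probability
$$P(|\varepsilon_1|\le\delta|X_{11}|)=\frac2\pi\arctan\frac\delta\sigma.$$
For $k<n/2$,
$$\tan\frac{\pi k}n=\frac{\sin(\pi k/n)}{\sin(\pi m/(2n))}\ge\frac km.$$
So the binomial mean is at most $2k$ whenever $\delta\le\sigma k/m$. A binomial median is at most the ceiling of the mean, so the principle applies. For $k\ge n/2$ it applies to every $\delta$. Taking $\delta=h\wedge(\sigma k/m)$ gives $\mathfrak R\ge h\wedge(\sigma k/m)$.

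*Step 5: the interaction term for $d=p$.* If $k<n/4$, the term is at most $3h\lambda$, and Step 3 suffices. If $k\ge n/2$, Step 4 suffices. So assume $1\le m\le n/2$, and set $M=2m$.

Form $M$ disjoint groups of $\lfloor n/M\rfloor$ rows. Let $I$ contain, from each group, the row with the smallest $|X_{i1}|$. Since $P(|X_{11}|>t)\le\exp(-ct)$,
$$E\sum_{i\in I}|X_{i1}|\le CM^2/n.$$
Dirksen et al. (2022) use a similar selection of rows to obtain a cubic law for tessellations. Their bad vector depends on the design. A minimax bound needs a prior independent of the design, which Lemma 5 supplies.

Let $w^\pm$ have the law in Lemma 5 for this $M$, and write the labels as $\pm\delta X_{i1}+V_i+\varepsilon_i'$, as in Step 3. The set $I$ depends only on the first column, which $w^\pm$ does not use. Lemma 5 therefore applies to the rows in $I$.

Let $P^\pm$ be the law of $(\pm\delta X_{i1}+V_i)_{i\in I}$ given $\mathbb X$, and let $Q^\pm=\bigotimes_{i\in I}N(\pm\delta X_{i1},\sigma_1^2)$. Marton's inequality and Jensen's inequality give $E\bar d(P^\pm,Q^\pm)\le M\sqrt{\epsilon_p/2}$. Coordinatewise maximal coupling gives $\bar d(Q^+,Q^-)\le\sum_{i\in I}\delta|X_{i1}|/\sigma_1$. Hence
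$$E\bar d(P^+,P^-)\le M\sqrt{2\epsilon_p}+\frac{C\delta M^2}{n\sigma_1}\le\frac m4\qquad\text{whenever }\delta\le\frac{c\sigma_1n}m .\tag{7}$$

Use the same $\varepsilon'$ on both sides, and extend the coupling to $w^\pm$ and the remaining labels by their conditional laws. By Markov's inequality, with probability at least $1/2$ there are at most $m$ disagreements in $I$. The total number is then at most $(n-M)+m=2k$.

The principle applies with $\delta=(h/2)\wedge(c\sigma_1n/m)$, for which $\|\beta^\pm\|_1\le h$. Since $\sigma_1\asymp h(1\wedge\sqrt{\log p/m})$, we conclude that
$$\mathfrak R\gtrsim h\wedge\frac{hn\sqrt{\log p}}{m^{3/2}}.\qquad∎$$

**Proof of Theorem 2.** Let $w^\circ=w$ if $\|w\|_1>\sigma\lambda$, and let $w^\circ=0$ otherwise. Take $\nu^\circ=(A,u,w^\circ)$. On the event of Lemma 1,
$$r\le Cr_A+\|w-w^\circ\|_1+\sigma/n\le c_1\sigma.$$
Also $\|w-w^\circ\|_1+\sqrt{\sigma\|w^\circ\|_1\lambda}\le\Psi(\|w\|_1)$. Thus Lemma 2 applies with $R\le C\mathcal E$. This proves (a), also when predictors are corrupted. Part (c) follows because $\|\hat\beta-\beta^*\|_\infty<\gamma_1/2$.

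For (b), we first bound $\|\mathbb X(\hat\beta-\beta^*)\|_2$. Since $\|\hat\beta-\beta^\circ\|_2\le2R$, we can change the first coordinate of $u$ in $\nu^\circ$ to obtain a candidate $\nu'$ at distance $\delta\in(2R,3R]$ from $\hat\beta$. It has $D_{\nu'}\le n$ and $H_{\nu'}/\delta\le\sqrt n$, so $\mathrm{pen}(\nu',\delta)\le2C_1n$.

Because $\mathrm{rad}(\hat\nu)\le2R$, the candidate $\hat\nu=(\hat A,\hat u,\hat w)$ beats $\nu'$. As $T\le n$, this forces $\mathrm{pen}(\hat\nu,\delta)\le3C_1n$. Under either form of the penalty it follows that
$$\kappa_{\hat A}\le27n,\qquad\frac{\beta^\circ-\hat\beta}{3R}\in\mathcal T\big(z_{\hat A},27n,\sqrt{27n}\big).$$
At most $2\exp(27n)$ sets have weight at most $27n$. Apply (3) and (4) with $t=28n$ to each corresponding set $\mathcal T$, and apply (4) to the direction of $\beta^\circ-\beta^*$. With probability at least $1-C\exp(-n)$, we obtain $\|\mathbb X(\hat\beta-\beta^*)\|_2\le C\sqrt nR$.

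Now let $f=\sqrt n(\hat e-e^*)$, $\hat k=\|\hat e\|_0$ and $S=\mathrm S(\hat e)\cup\mathrm S(e^*)$. The function $\Lambda$ is increasing on $[0,n]$. Comparing the objective at $\hat e$ and at $e^*$ gives
$$\tfrac12\|f\|_2^2\le4\|\varepsilon_S\|_2^2+4\|\mathbb X(\hat\beta-\beta^*)\|_2^2+C_1\sigma^2\big(\Lambda(k)-\Lambda(\hat k)\big).$$
By chi-square tail bounds and a union bound, with probability at least $1-\exp(-x)$ every $S'\subset[n]$ satisfies $\|\varepsilon_{S'}\|_2^2\le C\sigma^2(\Lambda(|S'|)+x)$, with $C$ absolute. Apply this to $\mathrm S(\hat e)$ and $\mathrm S(e^*)$. For $C_1$ large the terms in $\Lambda(\hat k)$ are absorbed, and (b) follows. ∎

**Proof of Theorem 3.** The upper bound is Theorem 2(a) with $u=0$ and $x$ a large constant.

For the lower bound, Steps 1–3 above apply unchanged. In Steps 4 and 5, give $a$ sources the coefficient $\delta\iota$ and another $a$ sources the coefficient $-\delta\iota$, under both priors. Then $\pm\delta\iota+w^\pm$ lies in the union class for every $\delta$, so the restriction of $\delta$ by $h$ is not needed. Step 4 gives $\sigma k/m$. Since $m\ge\log p$, Step 3 and (7) give $chn\sqrt{\log p}/m^{3/2}$.

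Finally, take $w^\pm=0$, $\delta=\sigma/(2\sqrt n)$ and no corruption. The two data laws have Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. This gives $\mathfrak R\ge\sigma/(2\sqrt n)$. ∎

**Proof of Proposition 1.** Condition on source data satisfying Lemma 1. Let $\beta^\circ=b_A+u+w^\circ$ as in the proof of Theorem 2, without rounding, and define $r$ and $\xi_i$ as before. Let $R$ be $C_2$ times the expression in braces in the statement. By convexity, it suffices to show that the objective is larger at $\beta^\circ-v$ than at $\beta^\circ$ whenever $\|v\|_2=R$.

Choose $t=CR\sqrt{\log(3n/k)}$ so that $E(|X_i^\top v|-t)_+\le Rk/n$. A corrupted row changes the loss difference by at most $2|X_i^\top v|$. So the loss difference is at least $\sum_if_i(v)-2kt$, where
$$f_i(v)=|\xi_i+X_i^\top v|-|\xi_i|-2(|X_i^\top v|-t)_+ .$$

The function $F(y)=E|\varepsilon_1+y|$ satisfies
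$$F(y)-F(0)\ge c\big(|y|\wedge(y^2/\sigma)\big),\qquad|F(y'+y)-F(y')-F(y)+F(0)|\le2|y'|\wedge\big(|yy'|/\sigma\big).$$
With the Paley–Zygmund inequality, this gives $Ef_i(v)\ge(cR-Cr)R/(\sigma\vee R)-2Rk/n$.

Each $f_i$ is a $3$-Lipschitz function of $X_i^\top v$ that vanishes at zero. Symmetrization and contraction, applied to exponential moments, give
$$\sup_{\|v\|_1\le\ell}\Big|\sum_i\big(f_i(v)-Ef_i(v)\big)\Big|\le Cn\lambda\ell$$
with probability at least $1-p^{-2}$. Take a union bound over dyadic $\ell\in[R,2\sqrt pR]$. The deviation is then at most $C_1n\lambda\|v\|_1$ whenever $\|v\|_2=R$.

Moreover,
$$\|u+w^\circ-v\|_1-\|u+w^\circ\|_1\ge\|v\|_1-2\sqrt{\|u\|_0}\,R-2\|w^\circ\|_1.$$
The difference of the objectives, divided by $n$, is therefore at least
$$\frac{(cR-Cr)R}{\sigma\vee R}-\frac{CRk}n\sqrt{\log\frac{3n}k}-2C_1\lambda\big(\sqrt{\|u\|_0}\,R+\|w^\circ\|_1\big).$$
If $R\le\sigma$, this is positive for $C_2$ large, by the definition of $R$. If $R>\sigma$, it is positive because $k/n\le c_0$, $\lambda^2\|u\|_0\le c_0$ and $r+\lambda\|w\|_1\le CR/C_2$. ∎
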